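# Online change-point detection from a finite reference sample: a Schrödinger bridge formula for Gaussian shifts and minimax rates for smooth densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven change-point detectors, such as the neural network CUSUM, know the pre-change distribution only through a reference sample. We determine the cost of having $N$ reference points when the false alarm rate $1/\gamma$ and the delay must be guaranteed conditionally on those points, with fixed high probability. For Gaussian data with known covariance and any compact set of mean shifts, we prove dimension-free upper and lower bounds in terms of the cost $\Lambda(m)$ of a Schrödinger bridge. Let $m^*$ be the point where $\Lambda(m)$ crosses $\log(\gamma/m)$. The minimax delay is $(1+o(1))m^*$ whenever $m^*\to\infty$, $\gamma/m^*\to\infty$ and $m^*=o(N\log(\gamma/m^*))$. This includes moderate false alarm levels, where the delay is not proportional to $\log\gamma$. The dual of the bridge problem is a training objective whose near-maximizers attain this delay. We obtain closed forms for dense shifts and for a shift in one of many sensors. For Hölder densities, we find the minimax delay up to constants and attain it with a classifier-based CUSUM.

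## 1 Introduction

An online change-point detector should react quickly when the distribution of a data stream changes, and should rarely raise an alarm otherwise. When the pre- and post-change distributions $f_0$ and $f_1$ are known, the best delay at average run length (ARL) $\gamma$ is asymptotically $\log\gamma/\mathrm{KL}(f_1\|f_0)$, and CUSUM attains it [1, 2].

For high-dimensional data, neither distribution is usually known. Gong, Lee, Cheng and Xie [3] train a neural network to separate the stream from a reference sample, and accumulate its held-out scores by the CUSUM recursion. They bound the delay and ask which training losses are suitable. They assume that reference data are plentiful, and regard this as equivalent to knowing $f_0$ up to estimation error. However, a reference sample is collected once, so its error affects every window and does not average out. This raises three questions. How much reference data is enough? What is the best delay with less? Which loss attains that delay?

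Several lines of work are related. Unknown pre-change parameters were studied in [4, 5]. Recent distribution-free and e-detector methods [6, 7] are asymptotically optimal, with false alarms controlled on average over all the data. Neural network monitoring with an estimated baseline is calibrated asymptotically in [8]. The high-dimensional theory in [9, 10] takes the pre-change mean as known.

The conditional guarantee that we use comes from statistical process control, where particular charts are adjusted to meet it [11, 12]. Conditional conformal martingales [13] also work with a fixed reference set. The lower bound on expected delay given there is the one for known distributions.

For fixed sample sizes, Gerber, Han and Polyanskiy [14] found the high-confidence sample complexity of two-sample testing, along with a trade-off between simulated and observed samples in likelihood-free testing. Their error probabilities average over all samples, so the reference size must grow as the level decreases. Under a conditional guarantee it need not, and their lower bounds do not apply.

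In this paper, we characterize the minimax delay jointly in the reference size, the false alarm level and the class of changes.

* For Gaussian data with known covariance and any compact set of shifts, the Kullback–Leibler divergence is replaced by an entropic optimal transport cost. Theorem 4.3 gives non-asymptotic bounds. Corollary 4.4 gives the exact leading constant under three growth conditions, none of which involves the dimension.
* Section 5 evaluates the formula for dense shifts, for kernel balls with large eigenspaces, and for a shift in one of $d$ sensors. In the last case, the delay has a phase transition at an ARL polynomial in $d$.
* For Hölder densities separated in total variation, Theorem 4.5 gives the delay up to constants, and the reference size below which no useful detector exists.

The proofs borrow heat-semigroup smoothing from the strong converses of Liu, van Handel and Verdú [15], and mixture bounds from Ingster and Suslina [16]. Optimal transport has appeared in testing against an adversary who perturbs the data [17]. Here it arises from conditioning on the reference sample.

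## 2 Preliminaries

The reference sample $Z=(Z_1,\dots,Z_N)$ is i.i.d. from $f_0$. Independently, we observe

$$x_1,\dots,x_\nu\overset{\rm iid}{\sim}f_0,\qquad x_{\nu+1},x_{\nu+2},\ldots\overset{\rm iid}{\sim}f_1,$$

with $\nu\ge0$ unknown. A procedure assigns to each value $z$ of $Z$, measurably, a possibly randomized stopping time $\tau\ge 1$. It may use past stream data in any way. We write $\mathbb P_f^z$ and $\mathbb E_f^z$ when $Z=z$ and the whole stream is i.i.d. from $f$.

Call $z$ *safe for $f$* if

$$\mathbb P_f^z(\tau\le t)\le t/\gamma\quad\text{for all }t\ge1. \tag{1}$$

Classical CUSUM and e-detectors satisfy this bound (see [7] for the latter). It controls the Type-I error used in [3], and it implies $\mathbb E^z_f\tau\ge\gamma/2$.

Fix $\delta\in(0,1/10]$, a class of pre-change distributions, and a class of pairs $(f_0,f_1)$. We require

$$\mathbb P_{Z\sim f_0^N}(Z\text{ is safe for }f_0)\ge1-\delta\quad\text{for all }f_0, \tag{2}$$

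$$\mathbb P_{Z\sim f_0^N}(\text{the delay under $f_1$, given $Z$, is at most }D)\ge1-\delta\quad\text{for all }(f_0,f_1). \tag{3}$$

The *minimax delay* $D^*$ is the infimum of the $D$ for which some procedure satisfies (2) and (3).

Our lower bounds use the expected detection delay $\mathbb E^z_{f_1}\tau$ of [3]. Our upper bounds use Lorden's larger delay, the supremum of $\mathbb E[(\tau-\nu)^+\mid Z=z,\text{ history up to }\nu]$ over change times and histories. All results therefore hold for both.

Throughout, $W$ is a standard Gaussian vector and $H_sF(y)=\mathbb EF(y+\sqrt s\,W)$. We write $\mathcal W(X,Y)$ for the quadratic Wasserstein distance between the laws of $X$ and $Y$.

## 3 Detection with a fixed reference sample

In the *Gaussian model*, $f_0=\mathcal N(\mu,I_d)$ and $f_1=\mathcal N(\mu+\theta,I_d)$. The mean $\mu\in\mathbb R^d$ is arbitrary, and $\theta$ lies in a known nonempty compact set $\Theta$.

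After the change, the mean of $m$ stream points minus the reference mean $\bar Z$ is

$$\theta+U+V_m,\qquad U=\mu-\bar Z\sim\mathcal N(0,I/N),\quad V_m\sim\mathcal N(0,I/m),$$

with $U$ and $V_m$ independent. Before the change it is $U+V_m$. Each new window has a new $V_m$ but the same $U$. We allow real $m>0$.

### 3.1 Training

A *score* is a continuous function $\varphi:\mathbb R^d\to\mathbb R$ of at most quadratic growth, such as a ReLU network. Define

$$J_m(\varphi)=\inf_{\theta\in\Theta}\mathbb E\,\varphi(\theta+U+V_m)-\mathbb E\log H_{1/m}e^{\varphi}(U),\qquad \Lambda(m)=\sup_\varphi J_m(\varphi). \tag{4}$$

The training loss is $-J_m$. It involves only $\Theta$ and simulated Gaussian noise. Taking $\varphi=0$ shows that $\Lambda\ge0$.

### 3.2 Testing

Fix $\eta\in(0,1/2]$, and add a constant to $\varphi$ so that the infimum in (4) is zero. Choose the window, stride and threshold as

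$$w=\lceil(1+\eta)m\rceil,\qquad q=\lceil\eta m\rceil,\qquad b=\frac{1+w/N}{\eta}\log\frac1{\eta\delta}.$$

Let $R=\{y:\log H_{1/m-1/w}\,e^\varphi(y)>-b\}$. The procedure stops at

$$\tau=\inf\Big\{t\in\{w,w+q,w+2q,\dots\}:\ \frac1w\sum_{i=t-w+1}^t x_i-\bar Z\in R\Big\}. \tag{5}$$

### 3.3 Classifier CUSUM

For densities, we use the architecture of [3] with non-overlapping windows and one fixed reference window. Fix $n\le N$ reference points and cut the stream into blocks of length $n$. On block $j$, train a classifier on one part of the block and of the reference window. Let $\zeta_j\in\{0,1\}$ record whether its accuracy on the remaining parts is significant. Update

$$S_j=\max\{S_{j-1}+\zeta_j-\tfrac12,\,0\},\qquad S_0=0, \tag{6}$$

and stop when $S_j$ exceeds a threshold. We use the histogram classifier test of [14].

## 4 Theoretical analysis

### 4.1 Why this loss?

The quantity $\log H_{1/m}e^\varphi(U)$ is the Chernoff normalizer for the reference sample actually drawn. The objective (4) averages this logarithm over $U$. The usual Donsker–Varadhan objective averages inside the logarithm, and so is influenced by very unlikely reference samples that (2) allows us to ignore.

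For a random pair $(U^\circ,Y^\circ)$, define

$$K_m(U^\circ,Y^\circ)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y^\circ\mid U^\circ)\,\big\|\,\mathcal N(U^\circ,I/m)\big).$$

**Lemma 4.1 (Schrödinger bridge).** *We have*

$$\Lambda(m)=\min_\pi\ \inf\big\{K_m(U^\circ,Y^\circ):\ U^\circ\overset d=U,\ \ Y^\circ\overset d=\theta+U+V_m\big\}, \tag{7}$$

*where $\pi$ ranges over priors on $\Theta$, and $\theta\sim\pi$ is independent of $(U,V_m)$. Moreover, $\Lambda(m)/m$ is nondecreasing.*

The inner infimum is Schrödinger's entropic transport problem [18]. It is the least relative entropy that the stream noise must spend to imitate a change while the reference error keeps its usual law.

### 4.2 Effect of the reference size

For known $f_0$ we set $U=0$, and (7) becomes

$$\Lambda_\infty(m)=\min_\pi\mathrm{KL}\big(\mathrm{law}(\theta+V_m)\,\|\,\mathrm{law}(V_m)\big).$$

Let $I(m)=\Lambda_\infty(m)/m$ be the information per observation in a window of length $m$.

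**Lemma 4.2 (Comparison with known $f_0$).** *With $n=\min(m,N)$,*

$$\Lambda_\infty\Big(\frac{mN}{m+N}\Big)\le\Lambda(m)\le\Lambda_\infty(m),\qquad \tfrac12I(n/2)\le\frac{\Lambda(m)}m\le I(n).$$

By the first pair of bounds, a reference sample much longer than the window is as good as knowing $f_0$, in any dimension. By the second, no window yields more information per observation than $I(N)$.

### 4.3 Delay and false alarm performance

#### 4.3.1 Gaussian shifts

**Theorem 4.3 (Non-asymptotic bounds).** *There is an absolute constant $C$ such that the following holds in the Gaussian model, for all $d,\Theta,N,\gamma$, all $\eta\in(0,1/2]$ and all $m\in[1/\eta,\gamma]$. Let*

$$\mathcal E(m)=\frac C\eta\Big(1+\frac mN\Big)\log\frac1{\eta\delta}.$$

*(a) If $J_m(\varphi)\ge(1+\eta)\log(\gamma/m)+\mathcal E(m)$, then the procedure (5) satisfies (2) and (3) with $D=(1+10\eta)m$.*

*(b) If any procedure satisfies (2) and (3) with $D=m$, then*

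$$\Lambda\big((1+4\eta)m\big)\ge(1-\eta)\log(\gamma/m)-\mathcal E(m).$$

**Corollary 4.4 (Exact minimax delay).** *Let $m^*=\inf\{m>0:\Lambda(m)\ge\log(\gamma/m)\}$. Fix $\delta$, and let $d,\Theta,N,\gamma$ vary in any way such that*

$$m^*\to\infty,\qquad \gamma/m^*\to\infty,\qquad m^*=o\big(N\log(\gamma/m^*)\big). \tag{8}$$

*Then $D^*/m^*\to1$.*

The first condition removes rounding effects, and the second says that the delay is small compared with the ARL. The third says that $N$ observations carry many nats at the achieved rate of $\log(\gamma/m^*)/m^*$ per observation. The delay may be much shorter or much longer than the reference sample.

#### 4.3.2 Smooth densities

Now let $f_0,f_1$ be densities on $[0,1]^p$ with $\alpha$-Hölder norm at most $B>1$, and let $\mathrm{TV}(f_0,f_1)\ge\varepsilon$. As in [14], the norm is the maximum of the sup norms of all derivatives of order less than $\alpha$ and the top-order Hölder seminorms. Put

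$$k=\varepsilon^{-p/\alpha},\qquad L=\log\big(\gamma\varepsilon^2/\sqrt k\big).$$

**Theorem 4.5 (Minimax rate).** *There are $c,C>0$, depending only on $\alpha,p,B,\delta$, such that the following holds when $\varepsilon\le c$ and $L\ge C$.*

*(a) If $N\le c\sqrt k/\varepsilon^2$, then $D^*\ge\gamma/2$.*

*(b) If $N\ge C\sqrt k/\varepsilon^2$, then*

$$D^*\asymp\frac{L}{\varepsilon^2}+\frac{\sqrt{kL}}{\varepsilon^2}+\frac{kL}{N\varepsilon^4}, \tag{9}$$

*with constants depending only on $\alpha,p,B,\delta$. The classifier CUSUM (6) attains this rate.*

**Remark 4.1 (How much reference data is enough).** The last term in (9) leaves the order of the delay unchanged exactly when $N\gtrsim\min\{k,\sqrt{kL}\}/\varepsilon^2$. For $L\le k$, this is only $\sqrt L$ times the size needed to detect anything. It can be far below the size $k/\varepsilon^2$ needed to estimate $f_0$ to accuracy $\varepsilon$.

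## 5 Examples

### 5.1 Kernel balls and dense shifts

Split $\theta$ into blocks $\theta_j\in\mathbb R^{d_j}$. Let $\Theta=\{\theta:(|\theta_j|^2/d_j)_j\in\mathcal V\}$, where $\mathcal V$ is a compact convex set of nonnegative vectors. When the blocks are eigenspaces of a kernel, this covers the Gaussian sequence version of a kernel ball with a lower bound on the norm or on the maximum mean discrepancy. Define

$$h_m(v)=\frac12\Big[\frac{m}{N}x^2+x-\log(1+x)\Big],\qquad\text{where $x\ge0$ solves }\ \frac{x(x+2)}N+\frac xm=v,$$

and let $\Lambda_0(m)=\min_{v\in\mathcal V}\sum_jd_jh_m(v_j)$.

**Corollary 5.1.** *Let $m_0=\inf\{m:\Lambda_0(m)\ge\log(\gamma/m)\}$. If $\sum_j1/d_j\to0$ and $m_0$ satisfies (8), then $D^*\sim m_0$.*

*In particular, let $\Theta=\{|\theta|=\varepsilon\}$ with $\varepsilon\le1$, and let $L=\log(\gamma\varepsilon^2/\sqrt d)$. If $L\to\infty$, $L=o(d)$ and $N\varepsilon^2/\sqrt d\to\infty$, then*

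$$D^*\sim m_\infty\big(\rho+\sqrt{1+\rho^2}\big),\qquad m_\infty=\frac{2\sqrt{dL}}{\varepsilon^2},\quad\rho=\frac{m_\infty}N. \tag{10}$$

Here $m_\infty$ is the delay with unlimited reference data. A reference sample of that same length multiplies the delay by $1+\sqrt2$. The delay grows like $\sqrt L$ for small $\rho$ and like $L$ for large $\rho$.

### 5.2 One of many sensors

**Corollary 5.2.** *Let $\Theta=\{\varepsilon e_1,\dots,\varepsilon e_d\}$ with $\varepsilon>0$ fixed. Suppose that $d\to\infty$, that $N\varepsilon^2/(2\log d)\to n\in(1,\infty)$, and that $\log\gamma/\log d\to\lambda\in(0,\infty)$. Then*

$$D^*\sim\frac{2\log d}{\varepsilon^2}\times\begin{cases}\dfrac{n(1+\lambda)}{n-1-\lambda},&1+\lambda\le\sqrt n,\\[2ex] \dfrac{\lambda}{(1-n^{-1/2})^2},&1+\lambda\ge\sqrt n.\end{cases}$$

In the first regime, false alarms come from many sensors with moderately wrong baselines. In the second, they come from the sensors with the worst baselines. This is the freezing transition of Derrida's random energy model [19]. The proof uses the one-hidden-layer score $\log\sum_je^{\beta y_j}$.

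## 6 Conclusion

For Gaussian shifts under (8), a Schrödinger bridge determines the minimax delay with a finite reference sample, and its dual gives an optimal training loss. For Hölder densities, a classifier CUSUM with one fixed reference window is rate-optimal.

We have not shown that gradient training maximizes (4) for general $\Theta$, and we have not found exact constants for non-Gaussian data. Our lower bounds use (1). The exact delay under a constraint on the conditional ARL alone is a separate question.

## Appendix A: Proofs

We use four standard facts [20, 21].

**(G1) Gaussian concentration.** If $F$ is $\sigma$-Lipschitz and $M$ is a median of $F(W)$, then each of $\mathbb P(F(W)>M+t\sigma)$ and $\mathbb P(F(W)<M-t\sigma)$ is at most $e^{-t^2/2}$. Also $\|F(W)-M\|_2\le\sigma$.

**(G2) Talagrand's inequality.** If $Y\sim\mathcal N(a,vI)$, then $\mathcal W^2(X,Y)\le2v\,\mathrm{KL}(\mathrm{law}\,X\,\|\,\mathrm{law}\,Y)$.

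**(G3) Donsker–Varadhan inequality.** We have $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. In particular,

$$\log H_se^\varphi(y)\ge H_s\varphi(y')-|y-y'|^2/(2s).$$

**(G4) Exponential hypercontractivity.** For $m'>m$ and $s=1/m-1/m'$,

$$\log H_{1/m'}\exp\big(\tfrac{m'}mH_s\varphi\big)\le\tfrac{m'}m\log H_{1/m}e^\varphi.$$

The next lemma is Hamilton's gradient estimate for the heat equation.

**Lemma A.1.** *If $0\le\psi\le1$ is not almost everywhere zero, then $r=\sqrt{-2\log H_s\psi}$ is $s^{-1/2}$-Lipschitz.*

*Proof.* Fix $u$. Let $Q$ have density $\psi(u+\sqrt s\,\cdot)/H_s\psi(u)$ with respect to $\mathcal N(0,I)$. Its relative entropy is at most $r(u)^2/2$, so (G2) gives $|\mathbb E_QW|\le r(u)$. Since $\nabla\log H_s\psi(u)=s^{-1/2}\mathbb E_QW$, we obtain $|\nabla(r^2/2)|\le s^{-1/2}r$. Either $r>0$ everywhere or $r\equiv0$, and the claim follows. ∎

### Proof of Lemma 4.1

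Fix $\pi$. Duality for the Schrödinger problem [18] states that the inner infimum in (7) equals the supremum, over bounded continuous $\varphi$, of

$$\mathbb E_{\theta\sim\pi}\,\varphi(\theta+U+V_m)-\mathbb E\log H_{1/m}e^\varphi(U).$$

By (G3), applied conditionally on $U^\circ$, no score gives a larger value. For bounded continuous $\varphi$, the display is concave in $\varphi$, and it is affine and weakly continuous in $\pi$. The set of priors is convex and compact, so the minimax theorem [22] gives (7).

For $m'>m$, let $\varphi'=(m'/m)H_{1/m-1/m'}\varphi$. The first term of $J_{m'}(\varphi')$ is $m'/m$ times that of $J_m(\varphi)$. Hence (G4) gives $J_{m'}(\varphi')\ge(m'/m)J_m(\varphi)$.

Both arguments also apply with $U=0$. ∎

### Proof of Lemma 4.2

Jensen's inequality gives $\mathbb E\log H_{1/m}e^\varphi(U)\le\log\mathbb Ee^{\varphi(U+V_m)}$, which yields the first lower bound. The pair $(U,\theta+U+V_m)$ in (7) gives $\Lambda(m)\le\Lambda_\infty(m)$. By monotonicity,

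$$\Lambda(m)/m\ge\Lambda(n)/n\ge\Lambda_\infty(n/2)/n=\tfrac12I(n/2).$$

It remains to show $\Lambda(m)/m\le I(N)$. Take $\pi$ optimal for $\Lambda_\infty(N)$. By (G2), we can couple $U$ with $U'\overset d=\theta+U$ so that $\mathbb E|U-U'|^2\le2I(N)$. With $V_m$ independent of this pair, convexity of relative entropy gives $K_m(U,U'+V_m)\le mI(N)$. ∎

### Proof of Theorem 4.3(a)

Let $s=1/m-1/w\ge\eta/w$ and $\psi=\log H_se^\varphi$.

*Delay.* Fix $\theta$. Let $Y=\theta+U+V_w$, $v=1/N+1/w$ and $p_0=\mathbb P(Y\notin R)$. If $p_0>0$, let $Y^\circ$ have the law of $Y$ conditioned on $Y\notin R$. By (G2), there is a coupling with $\mathbb E|Y-Y^\circ|^2\le2v\log(1/p_0)$. By (G3) and the normalization of $\varphi$,

$$-b\ \ge\ \mathbb E\psi(Y^\circ)\ \ge\ \mathbb EH_s\varphi(Y)-\frac vs\log\frac1{p_0}\ \ge\ -\frac{1+w/N}\eta\log\frac1{p_0}.$$

Thus $p_0\le\eta\delta$. By Markov's inequality, $\mathbb P(Y\notin R\mid U)\le\eta$ with probability at least $1-\delta$.

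Every run of $w+q$ post-change observations contains a window that (5) inspects, and disjoint runs are independent given $Z$. Since $\eta m\ge1$, Lorden's delay is at most

$$\frac{w+q}{1-\eta}\le\frac{1+4\eta}{1-\eta}\,m\le(1+10\eta)m.$$

*False alarms.* Let $r=\sqrt{-2\log H_{1/w}1_R}$. Since $1_R\le e^{\psi+b}$, we have $H_{1/w}1_R\le e^bH_{1/m}e^\varphi$. Hence $\|r(U)\|_2^2\ge2(J_m(\varphi)-b)$. By Lemma A.1 and (G1), with probability at least $1-\delta$,

$$r(U)\ge\sqrt{2(J_m(\varphi)-b)}-\sqrt{w/N}\,\big(1+\sqrt{2\log(1/\delta)}\big).$$

For $C$ large enough, the right side is at least $\sqrt{2\log(\gamma/(\eta m))}$. This follows from the hypothesis and the inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$.

On this event, each inspected pre-change window raises an alarm with conditional probability $e^{-r(U)^2/2}\le q/\gamma$. At most $t/q$ windows are inspected by time $t$, so (1) holds. ∎

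### Proof of Theorem 4.3(b)

Let $w=\lceil(1+\eta)m\rceil\le2m$. We may assume $\gamma>2m$, since otherwise the claimed bound is negative. Set

$$a=\sqrt{2\log(\gamma/w)},\qquad\sigma=\sqrt{w/N},\qquad\kappa=\eta/20,\qquad t=\sqrt{2\log(2/\kappa)}.$$

Let $\psi_z(y)$ be the probability that $\tau\le w$, given $Z=z$ and given that the mean of $x_1,\dots,x_w$ is $\bar z+y$. By sufficiency, it does not depend on the population mean of the stream. If that mean is $\bar z+u$, then $\tau\le w$ has probability $H_{1/w}\psi_z(u)$. We merge the tests $\psi_z$ into one score.

*Step 1: make $U$ independent of $Z$.* Draw $\mu\sim\mathcal N(0,A^2I)$. Given $U$ and the residuals $Z_i-\bar Z$, the law of $\bar Z$ is $\mathcal N(-U,A^2I)$. For large $A$, the law of $(Z,U)$ is therefore within total variation $1/10$ of a law under which $Z$ is independent of $U\sim\mathcal N(0,I/N)$. We work under this product law.

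A delay of at most $m$ implies that $\tau\le w$ with probability at least $1-m/w\ge\eta/2$. So (2) and (3) give

$$\mathbb P\big(H_{1/w}\psi_Z(U)\le w/\gamma\big)\ge\tfrac45,\qquad \mathbb P\big(H_{1/w}\psi_Z(U+\theta)\ge\eta/2\big)\ge\tfrac45\quad(\theta\in\Theta).$$

Call $z$ *good* if $\mathbb P_U(H_{1/w}\psi_z(U)\le w/\gamma)\ge1/2$. By Markov's inequality, $Z$ is good with probability at least $3/5$. Hence $\bar\psi=\mathbb E[\psi_Z1\{Z\text{ good}\}]$ satisfies

$$\mathbb E\bar\psi(\theta+U+V_w)\ge\tfrac25\cdot\tfrac\eta2=4\kappa.$$

For $R=\{\bar\psi\ge2\kappa\}$, it follows that

$$\mathbb P(\theta+U+V_w\in R)\ge2\kappa\quad\text{for every }\theta\in\Theta. \tag{11}$$

*Step 2: bound the false alarm probability of $R$.* Let $r_z=\sqrt{-2\log H_{1/w}\psi_z}$, with $r_z=\infty$ if $\psi_z=0$ almost everywhere. For good $z$, Lemma A.1 and (G1) give $\mathbb P_U(r_z(U)<a-t\sigma)\le\kappa/2$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the value $u$ of $U$ satisfies

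$$\mathbb P_Z\big(Z\text{ good},\ r_Z(u)<a-t\sigma\big)\le\kappa.$$

For such $u$, the definition of $R$ gives the pointwise bound

$$\kappa1_R\le\mathbb E_Z\big[\psi_Z1\{Z\text{ good},\ r_Z(u)\ge a-t\sigma\}\big].$$

Applying $H_{1/w}$ at $u$ yields $H_{1/w}1_R(u)\le\kappa^{-1}\exp(-(a-t\sigma)_+^2/2)$. So $r=\sqrt{-2\log H_{1/w}1_R}$ satisfies $r(U)\ge a-t\sigma-t$ with probability at least $1/2$. By Lemma A.1 and (G1) again,

$$\|r(U)\|_2\ge a-2t(1+\sigma). \tag{12}$$

*Step 3: smooth $R$ into a score.* Let $m'=(1+\eta)w\le(1+4\eta)m$ and $s=1/w-1/m'=\eta/m'$. Define $\varphi=\log H_s1_R=-g^2/2$ with $g\ge0$. By Lemma A.1, $g$ is $s^{-1/2}$-Lipschitz, so $\varphi$ is a score. Also $H_{1/m'}e^\varphi=H_{1/w}1_R$.

Fix $\theta$ and let $Y=\theta+U+V_{m'}$. Then $g(Y)$ is a $\sigma'$-Lipschitz function of a standard Gaussian vector, where $\sigma'=\sqrt{(1+m'/N)/\eta}\ge1$. By (11), $\mathbb Ee^{-g(Y)^2/2}\ge2\kappa$, and therefore $\mathbb P(g(Y)\le t)\ge\kappa$. By (G1), any median of $g(Y)$ is at most $t+t\sigma'$, so $\|g(Y)\|_2\le3t\sigma'$. Combining this with (12),

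$$\Lambda(m')\ge\tfrac12\big(a-2t(1+\sigma)\big)_+^2-\tfrac92t^2\sigma'^2.$$

The claim follows from $(x-y)_+^2\ge(1-\eta)x^2-y^2/\eta$ for $x,y\ge0$, the bound $w\le2m$, and the monotonicity of $\Lambda$. ∎

### Proof of Corollary 4.4

Let $L^*=\log(\gamma/m^*)$. Since $\Lambda(m)/m$ is nondecreasing, $\Lambda(cm^*)\ge cL^*$ for $c>1$, and $\Lambda(cm^*)\le cL^*$ for $c<1$.

Fix $\eta<1/2$. For $m\asymp m^*$, (8) gives $\mathcal E(m)=o(L^*)$ and $\log(\gamma/m)\sim L^*$. Part (a) of Theorem 4.3 therefore eventually applies to some score at $m=(1+2\eta)m^*$. Part (b) eventually excludes $D=(1-2\eta)m^*/(1+4\eta)$. Let $\eta\to0$. ∎

### Proof of Theorem 4.5

*Upper bound.* We use the following result [14, Table 1]. There is $C_0\ge1$ such that, for every $\ell\ge1$, a classifier test using

$$n=\lceil C_0(\sqrt{k\ell}+\ell)/\varepsilon^2\rceil$$

points from each of two densities in our class distinguishes equality from $\mathrm{TV}\ge\varepsilon$, with both error probabilities at most $e^{-\ell}$.

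Take $\ell=\min\{L,\ c_1N^2\varepsilon^4/k,\ c_1N\varepsilon^2\}$. For $c_1$ small and $C$ large, we have $n\le N$ and $\ell\ge2\log(1/\delta)$. Draw any internal randomness of the test afresh in each block. By Markov's inequality, each conditional error probability given $Z$ is at most $e^{-\ell/2}\le1/10$, with probability at least $1-\delta$.

Before the change, this gives

$$\mathbb E\big[e^{(\ell/2)(\zeta_j-1/2)}\mid Z\big]\le2e^{-\ell/4}\le1.$$

Use the threshold $2L/\ell$ in (6). Ville's inequality and a union bound over starting blocks give $\mathbb P(\tau\le t\mid Z)\le(t/n)e^{-L}\le t/\gamma$.

After the change, the increments in (6) have conditional mean at least $2/5$ and are at most $1/2$. By Wald's identity, allowing for one mixed block, Lorden's delay is at most

$$n(3+5L/\ell)\lesssim\varepsilon^{-2}\big(L+L\sqrt{k/\ell}\big).$$

Substituting $\ell$ and using $\sqrt{k/(N\varepsilon^2)}\le1+k/(N\varepsilon^2)$ gives the upper bound in (9).

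*A family of densities.* Divide $[0,1]^p$ into $k'=\lfloor c_2\varepsilon^{-1/\alpha}\rfloor^p$ equal cubes. Fix two nonzero smooth functions with disjoint supports in $(0,1)^p$, zero integrals, and sup norms at most one. Let $a_j,b_j$ be their copies in cube $j$, with only the argument rescaled. For $\omega\in(\mathbb R/2\pi\mathbb Z)^{k'}$, put

$$f_\omega=1+A\sum_j(a_j\cos\omega_j+b_j\sin\omega_j),\qquad A=C_2\varepsilon.$$

Choose $C_2$ large, then $c_2$ small, then $\varepsilon$ small. Then $k'\asymp k$, and each $f_\omega$ is at least $1/2$ and lies in the Hölder class. Moreover, $\mathrm{TV}(f_\omega,1)\ge\varepsilon$, and $\mathrm{TV}(f_\omega,f_{\omega'})\ge\varepsilon$ whenever $\omega'_j=\omega_j\pm\pi/2$ for all $j$.

Let $\omega$ be uniform and $Q_m=\mathbb Ef_\omega^{\otimes m}$. For an independent copy $\omega'$, the inner product $\langle f_\omega-1,f_{\omega'}-1\rangle$ is a sum of $k'$ independent centered terms, each bounded by $A^2/k'$. This bound and Hoeffding's lemma give

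$$\int Q_m^2=\mathbb E\big(1+\langle f_\omega-1,f_{\omega'}-1\rangle\big)^m\le\exp\big(\min\{mA^2,\ m^2A^4/k'\}\big). \tag{13}$$

Now consider any procedure that satisfies (2) and (3).

*Part (a).* For small $c$, (13) shows that $Q_N$ is within total variation $1/2$ of the uniform law. Apply (3) to the pairs $(f_\omega,1)$. The event $\{\mathbb E^Z_{\rm unif}\tau\le D\}$ has probability at least $0.9$ under $Q_N$, and hence at least $0.4$ under the uniform law. It therefore intersects the event that $Z$ is safe for the uniform density. This forces $D\ge\gamma/2$.

*The first two terms of (9).* Let $m=\lceil2D\rceil\le3D$. The right side of (9) is at most $3L\sqrt k/\varepsilon^2$, so there is nothing to prove if $m>e^{L/2}\sqrt k/\varepsilon^2$. We may thus assume $\log(\gamma/m)\ge L/2$.

Take $f_0=1$, and consider the event that $Z$ is safe for $f_0$ and $\tau\le m$. Its probability is at most $m/\gamma$ for a uniform stream. It is at least $0.8\cdot\frac12$ for a stream drawn from $Q_m$. By Cauchy–Schwarz and (13),

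$$\min\{mA^2,\ m^2A^4/k'\}\ge L/2-2.$$

Hence $m\gtrsim(L+\sqrt{kL})/\varepsilon^2$.

*The third term of (9).* We construct a pre-change density that explains $Z$ as well as the true one does, but lies close to the post-change density.

First, let $X$ have a smooth positive density $\varrho$ on the circle, with Fisher information $\mathcal I(\varrho)=\int\varrho'^2/\varrho$. Let $\xi$ be an independent uniform sign. With $\varrho_\pm(y)=\varrho(y\pm t)$, the variable $X+t\xi$ has density $\varrho_t=(\varrho_-+\varrho_+)/2$. This density solves the continuity equation with velocity $v_t=(\varrho_--\varrho_+)/(\varrho_-+\varrho_+)$, and

$$\int v_t^2\varrho_t\le\int(\sqrt{\varrho_-}-\sqrt{\varrho_+})^2\le t^2\mathcal I(\varrho).$$

Following the flow of $v_t$ from $t=0$ to $t=\pi/2$ gives, for the distance on the circle,

$$\mathcal W^2\big(X,\ X+\tfrac\pi2\xi\big)\le\tfrac14(\pi/2)^4\,\mathcal I(\varrho)\le2\,\mathcal I(\varrho). \tag{14}$$

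Now draw $\omega$ uniformly and $Z\sim f_\omega^{\otimes N}$. Put $\omega^1_j=\omega_j+\frac\pi2\xi_j$ with independent signs $\xi_j$. The likelihood of each observation involves only one coordinate of $\omega$, so the posterior is a product of smooth positive densities $\varrho_j$. Since the prior is uniform, $\varrho_j'/\varrho_j$ is the $j$th derivative coordinate of the log-likelihood. Hence

$$\mathbb E\,\mathcal I(\varrho_j)=N\,\mathbb E\int\frac{(\partial_{\omega_j}f_\omega)^2}{f_\omega}\le\frac{2NA^2}{k'}.$$

Apply (14) to each coordinate, conditionally on $Z$. We obtain $\omega^0$ such that $(\omega^0,Z)\overset d=(\omega,Z)$ and $\mathbb E\sum_j\mathrm{dist}(\omega_j^0,\omega_j^1)^2\le4NA^2$. Bounding relative entropy by the $\chi^2$ divergence,

$$\mathbb E\,\mathrm{KL}(f_{\omega^1}\|f_{\omega^0})\le\frac{2A^2}{k'}\,\mathbb E\sum_j\mathrm{dist}(\omega_j^0,\omega_j^1)^2\le\frac{8NA^4}{k'}.$$

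Consider three events:

* $Z$ is safe for $f_{\omega^0}$, which has probability at least $0.9$ by (2);
* $\mathbb E^Z_{f_{\omega^1}}\tau\le D$, which has probability at least $0.9$ by (3);
* $\mathrm{KL}(f_{\omega^1}\|f_{\omega^0})\le16NA^4/k'$, which has probability at least $1/2$.

Fix an outcome in their intersection. The event $\{\tau\le m\}$ then has probability at least $1/2$ under $f_{\omega^1}$, and at most $m/\gamma$ under $f_{\omega^0}$. The data processing inequality gives

$$16mNA^4/k'\ge\tfrac12\log(\gamma/m)-\log2\ge L/4-\log 2.$$

Thus $m\gtrsim kL/(N\varepsilon^4)$. ∎

### Proofs for Section 5

The next lemma lets us use couplings whose marginals are only approximately correct.

**Lemma A.2.** *For any pair $(U^\circ,Y^\circ)$ with finite second moments, any prior for $\theta$ on $\Theta$, and any $\eta>0$,*

$$\Lambda\Big(\frac m{1+\eta}\Big)\le(1+\eta)\Big[K_m(U^\circ,Y^\circ)+\frac m{2\eta}\Big(\mathcal W^2(U^\circ,U)+\mathcal W^2(Y^\circ,\theta+U+V_m)\Big)\Big].$$

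*Proof.* Take a score with $J_{m/(1+\eta)}(\varphi)>-\infty$, and let $\psi=\log H_{\eta/m}e^\varphi$. The two forms of (G3) give

$$\mathbb E\varphi(\theta+U+V_{m/(1+\eta)})\le\mathbb E\psi(Y^\circ)+\frac m{2\eta}\mathcal W^2(Y^\circ,\theta+U+V_m),$$

$$\frac{\mathbb E\psi(Y^\circ)}{1+\eta}\le K_m(U^\circ,Y^\circ)+\mathbb E\log H_{1/m}e^{\psi/(1+\eta)}(U^\circ).$$

A Gaussian change of mean and Hölder's inequality give

$$\log H_{1/m}e^{\psi/(1+\eta)}(u^\circ)\le\frac{\log H_{1/m}e^\psi(u)}{1+\eta}+\frac{m|u-u^\circ|^2}{2\eta}.$$

Average this over an optimal coupling of $U$ and $U^\circ$. Combining the three inequalities with $H_{1/m}e^\psi=H_{(1+\eta)/m}e^\varphi$ proves the lemma. ∎

**Proof of Corollary 5.1.** *Lower bound on $\Lambda$.* For $0\le\beta_j<m$, the score $\sum_j\beta_j|y_j|^2/2$ has objective $\min_{v\in\mathcal V}\sum_jd_jF(\beta_j,v_j)$, where

$$F(\beta,v)=\frac\beta2\Big(v+\frac1N+\frac1m\Big)+\frac12\log\Big(1-\frac\beta m\Big)-\frac{\beta}{2N(1-\beta/m)}.$$

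This function is concave in $\beta$ and affine in $v$. Its maximum over $\beta$ is $h_m(v)$, attained at $\beta=mx/(1+x)$. The minimax theorem gives $\Lambda\ge\Lambda_0$, so $m^*\le m_0$. For fixed $\beta/m$, the ratio $F/m$ is nondecreasing in $m$. Hence $\Lambda_0(m)/m$ is nondecreasing too.

*Upper bound on $\Lambda$.* Let $v$ attain $\Lambda_0(m)$, with corresponding values $x_j$. Take $U^\circ=U$ and, block by block,

$$Y^\circ_j=(1+x_j)U_j+\sqrt{(1+x_j)/m}\;W_j.$$

Then $K_m(U^\circ,Y^\circ)=\Lambda_0(m)$, and $Y^\circ\overset d=\theta^\circ+U+V_m$ with independent $\theta_j^\circ\sim\mathcal N(0,v_jI)$. Rescale each $\theta_j^\circ$ to length $\sqrt{d_jv_j}$. This gives $\theta\in\Theta$ with $\mathbb E|\theta-\theta^\circ|^2\le2\sum_jv_j$.

The inequality $x-\log(1+x)\ge x^2/(2+2x)$ implies

$$mv_j\le4h_m(v_j)+5\sqrt{h_m(v_j)(1+m/N)}.$$

Put $L_0=\log(\gamma/m_0)$ and $m=m_0/(1+3\eta)$, so that $\Lambda_0(m)\le L_0/(1+3\eta)$. With $\Delta=\sum_j1/d_j$, Cauchy–Schwarz and (8) give

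$$m\sum_jv_j\le4\Delta L_0+5\sqrt{\Delta L_0(1+m/N)}=o(L_0).$$

By Lemma A.2, eventually $\Lambda(m/(1+\eta))<L_0$, and so $m^*\ge m/(1+\eta)$. Since $\eta$ is arbitrary, $m^*\sim m_0$, and Corollary 4.4 applies.

*Dense shifts.* Let $\hat m$ be the right side of (10), and let $m\asymp\hat m$. The equation for $x$, with $v=\varepsilon^2/d$, gives $x^2=O(L/d)\to0$. Therefore

$$\Lambda_0(m)\sim\frac{\varepsilon^4m^2}{4d(1+2m/N)}.$$

The right side equals $L$ at $\hat m$, and its ratio to $m$ is increasing. Since $\rho^2=o(L)$, we have $\log(\gamma/\hat m)\sim L$ and $\hat m=o(NL)$. Hence $m_0\sim\hat m$ and (8) holds. ∎

**Proof of Corollary 5.2.** Let $\ell=\log d$ and $m=2a\ell/\varepsilon^2$, with $a>0$ fixed. We show that

$$\frac{\Lambda(m)}\ell\to G(a):=\Big[\min_{0\le y\le n^{-1/2}}\{a(1-y)^2+ny^2-1\}\Big]_+. \tag{15}$$

*Lower bound.* Take $\varphi(y)=\log\sum_je^{\beta y_j}$. For $0<\beta'\le\beta$, monotonicity of $\ell^p$ norms and Jensen's inequality give

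$$J_m(\varphi)\ge\beta\varepsilon-\frac{\beta^2}{2m}-\frac\beta{\beta'}\Big(\ell+\frac{\beta'^2}{2N}\Big).$$

Choose $u=\min\{\varepsilon m/(m+N),\sqrt{2\ell/N}\}$, $\beta=m(\varepsilon-u)$ and $\beta'=Nu$. For either value of $u$, the right side equals $m(\varepsilon-u)^2/2+Nu^2/2-\ell$. Together with $\Lambda\ge0$, this gives the lower bound in (15).

*Upper bound.* Consider the uniform mixture of $d$ unit-covariance Gaussians whose means are orthogonal and have length $S$. Let $\mathcal K(S)$ be its relative entropy with respect to the standard Gaussian. Jensen's inequality over the $d-1$ unshifted directions gives

$$\mathcal K(S)\le\mathbb E\log\big(1+e^{S^2/2+SW_1-\ell}\big)\le(S^2/2-\ell)_++S+1.$$

Fix $0\le y<n^{-1/2}$, let $u=y\varepsilon$, and let $\iota$ be uniform on $\{1,\dots,d\}$. Take

$$U^\circ=U+ue_\iota,\qquad Y^\circ=\varepsilon e_\iota+U+V_m.$$

Then $Y^\circ$ has exactly the law required in (7) for the uniform prior. The chain rule, applied to $(\sqrt N\,U^\circ,\sqrt m\,(Y^\circ-U^\circ))$, gives

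$$K_m(U^\circ,Y^\circ)\le\mathcal K\Big(\sqrt{Nu^2+m(\varepsilon-u)^2}\Big).$$

By (G2), $m\mathcal W^2(U^\circ,U)\le2(m/N)\mathcal K(\sqrt Nu)=O(\sqrt\ell)$. Apply Lemma A.2, optimize over $y$, and let $\eta\to0$. Since $G$ is continuous, this proves (15).

The function $G$ is strictly increasing where it is positive. Hence $m^*\sim2a\ell/\varepsilon^2$, where $G(a)=\lambda$, and (8) holds. The minimizer in (15) is $y=\min\{a/(a+n),n^{-1/2}\}$. In the first case $an/(a+n)=1+\lambda$, and this case occurs exactly when $1+\lambda\le\sqrt n$. In the second case $a(1-n^{-1/2})^2=\lambda$. Corollary 4.4 completes the proof. ∎
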